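# Sparse Random Genomes Encode Every Linear Function: A Short Proof via Facet Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural net evolution (NNE), the weights of a network are sparse random linear functions of binary genes. The main theorem of Gorantla et al. (2019) states that, with a number of genes linear in the dimension, any linear target is matched exactly by an allele distribution, and approximately, in direction, by a single genotype. We derive both claims from one elementary lemma. The mean weight vectors of all allele distributions form a polytope, and a union bound over its facets shows that it contains a large ball. This gives the allele distribution, and sampling an individual gives the genotype. The proof needs no VC theory, no nets and no empirical process inequalities. It also improves the dependence on the accuracy from $\log(1/\epsilon)/\epsilon^2$ to $1/\epsilon$. Finally, we make explicit a dependence on the sparsity that the original statement leaves out, and we show that neither claim holds without one.

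## 1 Introduction

Zador (2019) argues that the wiring diagram of a brain is *"far too complex to be specified explicitly in the genome."* For a single circuit, one can ask how many genes suffice when the specification is left to chance. In the NNE model of Gorantla et al. (2019), a genotype $x\in\{0,1\}^n$ produces the $m$ weights $Wx$, where $W$ is a sparse random matrix. Their main result (Theorem 2 there) makes two claims about a target weight vector $a$ in the unit ball. With $O(m+\log(1/\delta))$ genes, some allele distribution $p$ has $Wp=a$, except with probability $\delta$. With $O(m\log(1/\epsilon)/\epsilon^2)$ genes, with probability at least $3/4$, some genotype has weights whose cosine with $a$ is at least $1-\epsilon$.

The original proof treats the claims separately. For the first, it estimates the measure of halfspaces and invokes the VC theorem. For the second, it averages the columns of $W$ that correlate with $a$, and then uses Hoeffding's inequality and an $\epsilon$-net.[^1]

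The underlying geometry has a long history. Kashin (1977) showed that a random projection of the cube $[-1,1]^n$ contains a large Euclidean ball, and Lyubarskii & Vershynin (2010) derive such inclusions by iterated truncation from a restricted bound on the matrix norm. Closest to the first claim is the work of Mendelson (2019) and Guédon et al. (2019) on large bodies inside the (absolute) convex hull of random vectors. Both papers combine a net with Talagrand's concentration inequality. The former also uses symmetrization and contraction, and the latter a VC bound.

Nets and VC bounds enter these arguments in order to control infinitely many directions at once. For the polytope $W[0,1]^n$, only the facet normals matter. Each normal is determined, up to sign, by $m-1$ columns, and the other columns are independent of those. So an estimate for one fixed direction and a finite union bound are enough. This way of counting is familiar for convex hulls of random points (Dyer et al., 1992; Bonnet et al., 2018), and in learning theory as sample compression (Littlestone & Warmuth, 1986). We apply it to the image of the cube, which contains a ball of radius *linear* in $n$. Randomized rounding (Raghavan & Thompson, 1987) has an error that grows only like $\sqrt n$, so the second claim follows as well. The ball inclusion is a one-sided statement of Kashin type, and we claim no novelty for the phenomenon itself.

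**Our Contributions.** Section 2 contains the complete proof of both claims, for all targets simultaneously and at every sparsity. Section 3, which the proof does not use, shows that the constants in the theorem must depend on the density of $W$.

[^1]: That argument takes the mean of the selected columns to be parallel to $a$, which can fail because the columns are not rotation invariant. For a dense sign matrix with $m=2$ and $a$ parallel to $(2,1)$, only copies of $(1,1)$ are selected, and the cosine is $3/\sqrt{10}$ however many genes there are. Our proof has no such step.

## 2 Analysis of the Encoding

Fix $0<d\le m$. The weight generation matrix $W$ is $m\times n$, with columns $w_1,\dots,w_n$. Its entries are independent. Each takes the values $\sqrt{m/d}$ and $-\sqrt{m/d}$ with probability $d/(2m)$ apiece, and is $0$ otherwise. We call $\beta=d/m$ the *density*.

An allele distribution is a vector $p\in[0,1]^n$. A genotype $x\sim p$ has independent coordinates in $\{0,1\}$ with $\mathsf{E}\,x(i)=p(i)$. Its network maps an input $y$ to $(Wx)\cdot y$, and the target labels $y$ by $a\cdot y$. The theorem compares weight vectors, so the distribution of inputs plays no role. Throughout, norms are Euclidean, logarithms are natural, and $t_+=\max\{t,0\}$.

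We begin with the geometric fact behind both claims.

**Lemma 1** *Let $v_1,\dots,v_N$ be independent, symmetrically distributed random vectors in $\mathbb{R}^m$ such that $\mathsf{E}(u\cdot v_j)^2=1$ and $\mathsf{E}(u\cdot v_j)^4\le4$ for every unit vector $u$. With probability at least $1-e^{5m-N/64}$, the polytope*

$$Z=\Big\{\sum_{j=1}^N q_jv_j \;:\; q\in[0,1]^N\Big\}$$

*contains the ball of radius $N/16$ about the origin.*

*Proof.* We may assume $N>320m$, since otherwise the bound is vacuous. Let

$$h(u)=\max_{z\in Z}\,u\cdot z=\sum_j(u\cdot v_j)_+ .$$

For each $S\subseteq[N]$ of size $m-1$, choose a unit vector $u_S$ orthogonal to $\{v_j:j\in S\}$, as a function of those vectors alone (say, by Gram–Schmidt).

It suffices to have $h(\pm u_S)\ge N/16$ for all $S$ and both signs. Indeed, the $v_j$ then span $\mathbb{R}^m$, since otherwise some $u_S$ would be orthogonal to all of them, giving $h(u_S)=0$. Hence $Z$ is the intersection of the halfspaces $\{z:u\cdot z\le h(u)\}$ over its outer unit facet normals $u$. The face of $Z$ that maximizes $u\cdot z$ is a translate of the sum of the segments $[0,v_j]$ with $u\cdot v_j=0$. For a facet, these $v_j$ have rank $m-1$, so $u=\pm u_S$ for some $S$. Thus each of the halfspaces contains the ball.

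Now fix a unit vector $u$ and let $X=u\cdot v_j$. Hölder's inequality, $\mathsf{E}X^2\le(\mathsf{E}|X|)^{2/3}(\mathsf{E}X^4)^{1/3}$, gives $\mathsf{E}|X|\ge1/2$, as in the classical proof of Khintchine's inequality. By symmetry, $\mathsf{E}X_+\ge1/4$ and $\mathsf{E}X_+^2=1/2$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,

$$\mathsf{E}\,e^{-X_+/2}\le1-\tfrac18+\tfrac1{16}\le e^{-1/16}.$$

Conditioning on $\{v_j:j\in S\}$ fixes $u_S$ and leaves the other $N-m+1$ vectors independent. So Markov's inequality gives

$$\Pr\big[h(u_S)<N/16\big]\le e^{N/32}\,\mathsf{E}\,e^{-h(u_S)/2}\le e^{N/32-(N-m+1)/16}=e^{(m-1)/16-N/32},$$

and likewise for $-u_S$. By the binomial theorem, the number of sets $S$ is

$$\binom N{m-1}\le64^{m-1}\big(1+\tfrac1{64}\big)^N\le64^{m-1}e^{N/64}.$$

The total failure probability is therefore at most $2(64e^{1/16})^{m-1}e^{-N/64}\le e^{5m-N/64}$. $\square$

### 2.1 Encoding Linear Functions

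**Theorem 1** *Let $k=\lceil m/d\rceil$ and $\delta,\epsilon\in(0,1]$.*

*(a) If $n\ge600k\,(m+\log(1/\delta))$, then with probability at least $1-\delta$, every $a\in\mathbb{R}^m$ with $\|a\|\le1$ equals $Wp$ for some allele distribution $p$.*

*(b) If $n\ge600k\,m/\epsilon$, then with probability at least $3/4$, for every nonzero $a\in\mathbb{R}^m$ some genotype $x\in\{0,1\}^n$ satisfies $Wx\neq0$ and*

$$\frac{(Wx)\cdot a}{\|Wx\|\,\|a\|}\ge1-\epsilon. \tag{1}$$

At any fixed density, $k$ is a constant, and this gives Theorem 2 of Gorantla et al. (2019) with a better dependence on $\epsilon$.[^2] Their statement does not say how its constants depend on $d/m$. Section 3 shows that it is false if they are taken to be independent of $d/m$.

*Proof.* Split the genes into $N=\lfloor n/k\rfloor$ blocks $B_1,\dots,B_N$ of size $k$. Set any leftover genes to $0$ and discard their columns. Let

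$$v_j=\frac1{\sqrt k}\sum_{i\in B_j}w_i .$$

These vectors are independent and symmetric. The entries of $W$ have variance $1$ and fourth moment $m/d\le k$. For a unit vector $u$, the variable $u\cdot v_j$ is a linear combination of distinct entries, whose coefficients $c_l$ satisfy $\sum_l c_l^2=1$ and $\sum_l c_l^4=\frac1k\sum_r u_r^4\le\frac1k$. Expanding the powers gives

$$\mathsf{E}(u\cdot v_j)^2=1,\qquad \mathsf{E}(u\cdot v_j)^4\le3\Big(\sum_l c_l^2\Big)^2+k\sum_l c_l^4\le4,$$

so Lemma 1 applies. Giving every gene in $B_j$ the probability $q_j$ yields $Wp=\sqrt k\sum_jq_jv_j$. Hence, with probability at least $1-e^{5m-N/64}$,

$$\text{every vector of norm at most } R:=\sqrt k\,N/16 \text{ equals } Wp \text{ for some allele distribution } p. \tag{2}$$

(a) Here $N\ge64(5m+\log(1/\delta))$. So (2) holds with probability at least $1-\delta$, and $R\ge1$.

(b) Here $N\ge599m/\epsilon$, so (2) fails with probability at most $e^{-4m}<1/8$. Since $\mathsf{E}\|w_i\|^2=m$, Markov's inequality gives $\sum_i\|w_i\|^2\le8mkN$ with probability at least $7/8$. Fix any $W$ for which both events hold.

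Given $a$, rescale it to unit length, and use (2) to choose $p$ with $Wp=Ra$. The genes of $x\sim p$ are independent, so

$$\mathsf{E}_{x\sim p}\|Wx-Ra\|^2=\sum_ip(i)(1-p(i))\|w_i\|^2\le2mkN=\frac{512m}{N}R^2<\epsilon R^2 .$$

Thus some genotype has $\|Wx-Ra\|^2<\epsilon R^2$, and in particular $Wx\ne0$. Expanding the square,

$$2R\,(Wx)\cdot a>\|Wx\|^2+(1-\epsilon)R^2\ge2\sqrt{1-\epsilon}\,R\,\|Wx\| .$$

Since $\sqrt{1-\epsilon}\ge1-\epsilon$, this proves (1). $\square$

[^2]: For $\epsilon\le1/2$ we have $1/\epsilon\le\log(1/\epsilon)/\epsilon^2$. Near $\epsilon=1$, the logarithm in the original bound has to be read as bounded below, for example as $\log(e/\epsilon)$. Otherwise the bound would allow a single gene, which by symmetry succeeds with probability at most $1/2$. With this reading, part (b) covers all $\epsilon\in(0,1]$.

## 3 The Role of Sparsity

Theorem 1 costs a factor of about $m/d$ in the number of genes. For the first claim, this is the best possible coefficient of $m+\log(1/\delta)$, up to an absolute constant. For the second, the coefficient must also grow with $m/d$, even for a single target and a fixed accuracy.

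**Proposition 1** *Suppose $d\le m/2$.*

*(a) Let $a=(1,0,\dots,0)$ and $\delta=e^{-m}$. If $Wp=a$ has a solution with probability at least $1-\delta$, then $n\ge\frac m{4d}(m+\log(1/\delta))$.*

*(b) Fix $K\ge1$ and $\epsilon=1/400$, and let $a$ be the unit vector in the direction $(\sqrt m,1,\dots,1)$. If $m\to\infty$, $m/d\to\infty$ and $n\le Km$, then the probability that some genotype satisfies (1) is at most $1/2+o(1)$.*

*Proof.* The first row of $W$ vanishes with probability $(1-\beta)^n\ge e^{-2\beta n}$, and in that case the equation in (a) has no solution. Hence $2\beta n\ge m$, which is the stated bound. Part (b) is proved in the appendix. $\square$

So, as $m$ grows, each of the two original claims holds with a fixed constant precisely when the density stays bounded away from zero. Theorem 1 covers that whole range.

## 4 Discussion and Further Work

The exact and the approximate encoding both come from one large ball inside $W[0,1]^n$. The proof uses the description of a polytope by its facets and the inequalities of Hölder and Markov. About the entries of $W$, it uses only independence, symmetry, and the second and fourth moments. Some questions remain:

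1. Like the original theorem, Theorem 1 asserts that good allele distributions and genotypes exist. Can the ball in (2) help to bound the number of generations that weak selection needs to find them?
2. What is the right joint dependence on $m/d$ and $\epsilon$ in part (b)?
3. Proposition 1(a) uses a very small $\delta$. For constant $\delta$, can a finer count of facets improve part (a) when $W$ is very sparse?

## 5 Appendix

*Proof of Proposition 1(b).* Let $b=(\sqrt m,1,\dots,1)$ and $T=4Kd/\sqrt m$. For a fixed genotype $x$, the vector $z=\sqrt\beta\,Wx$ has independent, symmetric, integer coordinates. Let $A_x$ be the event that at least $0.9m$ of them lie in $(0,T]$.

By Markov's inequality, with probability at least $1/2$ the first row of $W$ has at most $2Kd$ nonzero entries. Suppose that this holds and that $x$ satisfies (1). With $t=\|b\|/\|z\|$,

$$\|tz-b\|^2\le2\epsilon\|b\|^2\le m/100 .$$

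Hence $tz_1\ge0.9\sqrt m$. Since $z_1\le2Kd$, we get $3/(2t)\le T$. Also, all but at most $m/25$ of the indices $i\ge2$ have $|tz_i-1|<1/2$, and so $z_i\in(0,T]$. For $m\ge17$, this implies $A_x$. It is therefore enough to show that $\sum_x\Pr[A_x]\to0$.

Choose $\gamma\in(0,1)$, depending only on $K$, such that $(eK/\gamma)^\gamma\le e^{0.3}$. The number of genotypes with at most $\gamma m$ ones is at most

$$(K/\gamma)^{\gamma m}(1+\gamma/K)^n\le e^{0.3m}.$$

Each coordinate of $z$ is positive with probability at most $1/2$, so Hoeffding's inequality gives $\Pr[A_x]\le e^{-2(0.4)^2m}=e^{-0.32m}$. These genotypes contribute at most $e^{-0.02m}$ to the sum.

Now let $x$ have $s>\gamma m$ ones. The characteristic function of $z_i$ is $(1-\beta+\beta\cos\theta)^s$, which is nonnegative because $\beta\le1/2$. Fourier inversion and the bound $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$ show that, for every integer $l$,

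$$\Pr[z_i=l]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2s\beta\theta^2/\pi^2}\,d\theta\le\frac1{\sqrt{s\beta}}\le\frac1{\sqrt{\gamma d}} .$$

Thus $\Pr[0<z_i\le T]\le\rho:=4K\sqrt{\beta/\gamma}$, and $\rho\to0$. Once $\rho\le1$, a union bound over sets of coordinates gives $\Pr[A_x]\le2^m\rho^{0.9m}$. There are at most $2^{Km}$ genotypes, so these contribute at most $(2^{K+1}\rho^{0.9})^m$, which tends to $0$. $\square$
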